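# Tight Bounds on the Linear Regions of Deep Maxout Networks of Arbitrary Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many linear regions a deep network can have when its layers are not much wider than its input. We obtain (i) for every maxout architecture with $N$ units of rank $k$, an integer $E$, computed from the widths by a short recurrence, such that the maximal number of regions lies between $k^E$ and $2^{12N}k^E$; (ii) the best exponent for a given number of units, and the depth needed to reach it; and (iii) rectifier networks that realize almost all activation patterns with nearly three units per input, where a single layer allows two. In particular, $L$ maxout layers of even width $n$ on $n$ inputs have a maximum of $\Theta(k^{(L+1)n/2})$ regions, whereas the previous upper bound is $k^{Ln}$.

## 1 Introduction

A network with piecewise linear units divides its input space into regions on which it is affine. The largest possible number of these regions is a standard way to compare architectures, and it can grow exponentially with depth (Pascanu et al., 2014; Montúfar et al., 2014; Raghu et al., 2017).

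Serra et al. (2018) drew attention to networks whose input dimension is large relative to their widths. Their bound for rectifiers, later refined by Hinz (2021), tracks the dimension lost through inactive units. The depth that maximizes this bound grows with the number of units and falls with the input dimension, and they asked whether the true number of regions behaves likewise. They also gave the first upper bound for deep maxout networks (Goodfellow et al., 2013). Dimension plays a smaller part in that bound, because a maxout unit is never inactive.

Montúfar, Ren and Zhang (2022) solved the problem for one maxout layer. Multiplying over layers of widths $n_1,\dots,n_L$ on $n_0$ inputs, they obtained the *product bound*

$$\prod_{l=1}^L\ \sum_{j=0}^{\min\{n_0,\dots,n_{l-1}\}}\binom{n_l}{j}(k-1)^j .$$

They also constructed $\prod_l\big(\frac{n_l}{a}(k-1)+1\big)^a$ regions whenever $a\le n_0$ and every $n_l/a$ is an even integer. The orders in $k$ therefore agree when all layers are at least twice as wide as the input. When $n_0=\dots=n_L=n$ is even, the two bounds have orders $k^{Ln}$ and $k^{Ln/2}$.

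**Main Contributions**

- We determine the order in $k$ of the maximal number of regions for every maxout architecture. For narrow networks, the product bound can be off by roughly a square. (See Theorem 1 and Corollary 2.)
- We answer the question on depth for maxout networks of large rank. With $N$ units, the best exponent is first reached at the least depth $L$ with $N\le(2L-1)n_0+1$. (See Corollary 4.)
- We show that the best rectifier network with $N\le(3-\varepsilon)n_0$ units has $(1-o(1))2^N$ regions. (See Theorem 12.)

## 2 Notations and Background

A maxout network of rank $k\ge2$ has an input $h^0=x\in\mathbb R^{n_0}$ and $L$ layers of widths $n_l\ge1$. Unit $i$ of layer $l$ outputs

$$h^l_i=\max_{1\le r\le k}f^l_{ir}(h^{l-1}),$$

where the *features* $f^l_{ir}$ are affine. Let $N_l=n_1+\dots+n_l$ and $N=N_L$.

**Activation patterns.** A pattern $s$ selects one feature of each unit. The pattern of an input selects the maximizers of lowest index. Following Serra et al., a *linear region* is a nonempty set consisting of all inputs with a given pattern. We write $R_k(n_0,\dots,n_L)$ for the maximal number of regions.

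A pattern is *compatible* with $x$ if every feature it selects is a maximizer at $x$. The inputs compatible with $s$ form a closed polyhedron $K(s)$ on which every $h^l$ is affine.

**Cells.** The *tie pattern* of an input lists all maximizers of each unit. A *cell at layer $l$* is the set of inputs with a given tie pattern in layers $1,\dots,l$. By induction, each cell is convex and relatively open, and $h^l$ is an affine function of $h^{l-1}$ on it. Let $\rho_l(x)$ be the dimension of the image under $h^l$ of the cell at layer $l$ containing $x$. Then $\rho_0=n_0$ and $\rho_l\le\min\{\rho_{l-1},n_l\}$.

**Linear relaxation.** We use the inequalities

$$h^l_i\ge f^l_{ir}(h^{l-1})\qquad\text{for all } l,i,r, \tag{1}$$

with $h^0,\dots,h^L$ as independent variables. They are part of the mixed-integer formulation of Serra et al.

**General position.** When bounding $R_k$, we may assume that each input is compatible with at most $2^{n_0}$ patterns. To see this, choose one input in each region. For $l=L,\dots,1$ in turn, subtract $r\varepsilon_l$ from every $f^l_{ir}$. For sufficiently small $\varepsilon_l>0$, the chosen inputs keep their patterns and have unique maximizers. This survives a small generic change of the biases. After that change, at most $n_0+N$ inequalities of (1) are tight at any point. Hence the numbers $\mu$ of maximizers of the units satisfy $\sum(\mu-1)\le n_0$, and $\prod\mu\le2^{n_0}$.

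**Two facts from convexity.** The Upper Bound Theorem (McMullen, 1970; see Ziegler, 1995, Chapter 8) implies that a $D$-dimensional polytope with $F$ facets has at most

$$2^{D+1}\binom{F-D-1+\lfloor D/2\rfloor}{\lfloor D/2\rfloor}\text{ nonempty faces}\quad\text{and}\quad2\binom{F-\lceil D/2\rceil}{\lfloor D/2\rfloor}\text{ vertices}. \tag{2}$$

Helly's theorem states that if finitely many convex sets in a $d$-dimensional affine space have no common point, then some $d+1$ or fewer of them have none.

## 3 Tight Bounds for Maxout Networks

The exponent is defined by a recurrence on pairs of integers $0\le t\le d$. Informally, $d$ bounds the dimension of the images, and $t$ counts the directions in which the images can be made to overlap at no cost. At layer $l$, let

$$m=\min\{d,n_l\},\qquad g=\min\Big\{m,\Big\lfloor\frac{t+m}2\Big\rfloor\Big\},$$

$$d'=\min\{d,n_l-1\},\qquad t'=\min\{d',\,t+n_l-2g\}.$$

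Set $E_{L+1}=0$ and

$$E_l(t,d)=\max\begin{cases}g+E_{l+1}(t',d'),\\[2pt] \min\{n_l,\lfloor t/2\rfloor\}+E_{l+1}(n_l,n_l)&\text{(allowed only if } n_l\le d).\end{cases} \tag{3}$$

Finally, let $E(n_0,\dots,n_L)=E_1(n_0,n_0)$.

**Theorem 1.** *For all widths $n_0,\dots,n_L$ and every rank $k\ge2$, with $E=E(n_0,\dots,n_L)$,*

$$k^E\ \le\ R_k(n_0,\dots,n_L)\ \le\ 2^{12N}k^E .$$

Before the proof we describe two consequences. The statements about them are proved in the appendix.

**1. A bottleneck caused by convexity.** Narrow layers lose many regions even though no unit is ever inactive.

**Corollary 2.** *For $L\ge2$ layers of even width $n\le2n_0$,*

$$E=\frac{Ln}2+\Big\lfloor\frac{\min\{n_0,\ 2n,\ 2n_0-n\}}2\Big\rfloor .$$

In a long network, each factor of $k$ thus costs two units. The loss is already present at small ranks.

**Proposition 3.** *For fixed $n_0$ and $k$, a maxout network with $N\to\infty$ units has at most $(\mathrm e(2k-1)+o(1))^{N/2}$ regions.*

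For $k\ge5$ this is exponentially smaller than $k^N$, which is the value of the product bound when $n_0\ge n_1\ge\dots\ge n_L$.

**2. Choosing the depth.** We can optimize the exponent over all architectures of a given size.

**Corollary 4.** *Among networks with $n_0$ inputs, $N$ units and at most $L$ layers, the largest exponent is*

$$\min\Big\{N,\ \Big\lfloor\frac{N+n_0}2\Big\rfloor,\ Ln_0\Big\}.$$

*The least depth attaining the best exponent over all depths is the least $L$ with $N\le(2L-1)n_0+1$.*

This depth is nondecreasing in $N$ and nonincreasing in $n_0$, which is the behavior Serra et al. observed in their rectifier bound. A deep network improves on the exponent of a single layer exactly when $N\ge n_0+2$.

### 3.1 The Upper Bound

The first lemma bounds several layers at once by viewing their cells as faces of one polyhedron.

**Lemma 5.** *Let $h^p$ range over an affine space of dimension at most $a$. Take $M$ units, consisting of layers $p+1,\dots,l-1$ and some units of layer $l$, and prescribe the outputs of $c$ of them. With $D=a+M-c$, these units have at most $2^{1+M+3D/2}k^{\lfloor D/2\rfloor}$ tie patterns.*

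*Proof.* The $Mk$ inequalities (1) of these units define a polyhedron of dimension $D'\le D$. Each admissible input, together with the outputs it produces, is a point of this polyhedron. Its tie pattern is its set of tight inequalities, so different tie patterns give different faces.

Within its affine hull, intersect the polyhedron with a simplex whose interior meets every face. The resulting polytope has at least as many faces and at most $Mk+D'+1$ facets. With $\tau=\lfloor D/2\rfloor$, (2) bounds the number of faces by

$$2^{D+1}\binom{Mk+\tau}{\tau}\le2^{D+1}\binom{M+\tau}{\tau}k^\tau\le2^{1+M+3D/2}k^\tau.\qquad\square$$

Applied to the whole network, the lemma gives

$$R_k=O\big(k^{\lfloor(n_0+N)/2\rfloor}\big), \tag{4}$$

and the same proof allows arbitrary skip connections. This bound is not always tight. For example, it has exponent 6 for the widths $(3,3,3,3)$, where $E=5$. We need two more lemmas, one for wide layers and one for narrow layers.

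The lemma for wide layers charges each cell to an extreme point, as is common in computational geometry (Clarkson and Shor, 1989). Montúfar, Ren and Zhang also reduce to small sets of units, using inclusion–exclusion.

**Lemma 6.** *Let the input of a layer of $n$ units range over a subset $Y$ of an affine space $A$ of dimension at most $d$. The number of its tie patterns is at most the sum, over all sets $J$ of $\min\{d,n\}$ units, of the number of tie patterns of $J$ on $Y$.*

*Proof.* Choose a point of $Y$ for each tie pattern. Let $C_{i,T}$ be the convex hull of the chosen points at which unit $i$ has set of maximizers $T$. For fixed $i$, these compact convex sets are pairwise disjoint.

Fix $o\in A$. For a tie pattern $(T_i)$, let $y$ be the point of $\bigcap_iC_{i,T_i}$ nearest to $o$. Apply Helly's theorem in $A$ to the sets $C_{i,T_i}$ and the open ball of radius $\|y-o\|$ around $o$. A subfamily with empty intersection must include the ball. Hence there is a set $J$ of at most $d$ units such that $y$ is also the nearest point of $A\cap\bigcap_{i\in J}C_{i,T_i}$. This remains true when we enlarge $J$ to size $\min\{d,n\}$.

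Thus $J$ and $(T_i)_{i\in J}$ determine $y$. By disjointness, $y$ determines every $T_i$. $\square$

For narrow layers we work backward from the output. The *anchor* of a region with pattern $s$ is the point of $K(s)$ that lexicographically minimizes

$$(\|h^L\|,\|h^{L-1}\|,\dots,\|h^0\|).$$

It exists and is unique. Each stage selects the point of least Euclidean norm in an affine image of a closed polyhedron, and then restricts to the fiber over that point.

**Lemma 7.** *Let $v$ be the anchor of $s$. If $\rho_l(v)=n_l$, then $h^l(v)$ is determined by the restriction of $s$ to layers $l+1,\dots,L$.*

*Proof.* Regard these layers as a network on $\mathbb R^{n_l}$. Let $K'$ be the polyhedron of the restricted pattern and $w$ its anchor. We show that $u=h^l(v)\in K'$ equals $w$.

Suppose not, and let $i\ge l$ be the last layer at which the values produced by $u$ and $w$ differ. By the choice of $w$, its value in layer $i$ has strictly smaller norm. Moving from $u$ toward $w$ therefore stays in $K'$, fixes $h^{i+1},\dots,h^L$, and decreases $\|h^i\|$.

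The cell of $v$ at layer $l$ has an open image, so a small such move is realized by an input in that cell. This input lies in $K(s)$, contradicting the choice of $v$. $\square$

Now follow the first branch of (3) at every layer, starting from $t_0=d_0=n_0$. Denote the resulting values of $m,g,t',d'$ by $m_l,g_l,t_l,d_l$, and let $G_l=g_1+\dots+g_l$. Then $E\ge G_L$, and

$$E\ge G_{l-1}+\min\{n_l,\lfloor t_{l-1}/2\rfloor\}+E(n_l,\dots,n_L)\qquad\text{if } n_l\le d_{l-1}. \tag{5}$$

Let $l^*$ be the first layer $l$ with $t_{l-1}\ge2n_l$, or $L$ if there is none. Let $X_l$ be the set of inputs with $\rho_i\le d_i$ for all $i<l$. It is a union of cells at layer $l-1$.

**Lemma 8.** *Suppose that $n_0<2n_1$ and $1\le l\le l^*$. Among the patterns of layers $1,\dots,l$:*

*(a) at most $2^{11N_l}k^{G_l}$ are compatible with a point of $X_l$;*

*(b) for each $z$, at most $2^{11N_l}k^{G_{l-1}+\lfloor t_{l-1}/2\rfloor}$ are compatible with a point of $X_l$ at which $h^l=z$.*

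*Proof.* Call layer $i$ *ordinary* if $g_i=\lfloor(t_{i-1}+m_i)/2\rfloor$. Otherwise $m_i<t_{i-1}\le d_{i-1}$, so $g_i=m_i=n_i$ and $d_i=n_i-1$.

Call $p$ a *reset* if $p=0$ or $t_p<t_{p-1}+n_p-2g_p$. At a reset, $t_p=d_p$. If a reset $p>0$ is not ordinary, then $t_{p-1}-n_p>n_p-1$, so $p\ge l^*$. Thus all resets with $0<p<l^*$ are ordinary.

Let $p$ be the last reset before $l$. Telescoping gives

$$D:=d_p+n_{p+1}+\dots+n_{l-1}=t_{l-1}+2(G_{l-1}-G_p). \tag{6}$$

Let $c_l$ count the cells at layer $l$ inside $X_l$, with $c_0=1$. At most $c_p$ cells at layer $p$ meet $X_l$, and each has an image of dimension at most $d_p$. Fix one of them.

Its subcells at layer $l-1$ inside $X_l$ have images of dimension at most $d_{l-1}$. Apply Lemma 6 to each image. Then, for each of the at most $2^{n_l}$ sets $J$ of $m_l$ units, apply Lemma 5 to layers $p+1,\dots,l-1$ together with $J$. This gives

$$c_l\le c_p\,\kappa\,k^{\lfloor(D+m_l)/2\rfloor},\qquad\kappa=2^{\frac92(N_l-N_p)+\frac32d_p}. \tag{7}$$

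If instead we prescribe $h^l=z$, Lemma 5 alone shows that at most $c_p\,\kappa\,k^{\lfloor D/2\rfloor}$ of these cells contain a point with $h^l=z$.

Apply (6) and (7) to the earlier resets as well. They are ordinary, so $c_p$ contributes the power $k^{G_p}$. The values $d_p$ of all resets before $l$ sum to at most $n_0+N_l\le3N_l$. The factors $\kappa$ therefore multiply to at most $2^{9N_l}$. The two numbers of cells are at most

$$2^{9N_l}k^{G_{l-1}+\lfloor(t_{l-1}+m_l)/2\rfloor}\qquad\text{and}\qquad2^{9N_l}k^{G_{l-1}+\lfloor t_{l-1}/2\rfloor}.$$

Each cell is compatible with at most $2^{n_0}\le2^{2N_l}$ patterns. This proves (b), and proves (a) when $l$ is ordinary. Otherwise $g_l=n_l$, and (a) follows by induction on $l$, since $X_l\subseteq X_{l-1}$ and layer $l$ has at most $k^{n_l}$ patterns. $\square$

*Proof of the upper bound in Theorem 1.* We use induction on $L$. With no layers, $R_k=1$ and $E=0$. If $n_0\ge2n_1$, the claim follows from $R_k(n_0,\dots,n_L)\le k^{n_1}R_k(n_1,\dots,n_L)$ and (5). So assume that $n_0<2n_1$.

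Assign each region to the first layer $l<l^*$ at which its anchor has $\rho_l=n_l$, or to $l^*$ if there is none. The anchor of a region assigned to $l$ satisfies $\rho_i\le\min\{\rho_{i-1},n_i-1\}$ for $1\le i<l$, so it lies in $X_l$. Its pattern in layers $l+1,\dots,L$ has at most $R_k(n_l,\dots,n_L)$ possible values. Fix that part of the pattern.

- If $l<l^*$, then $n_l\le d_{l-1}$ and $\lfloor t_{l-1}/2\rfloor<n_l$. Lemma 7 determines $h^l$ at the anchor, so Lemma 8(b) bounds the number of choices for the rest of the pattern.
- If $l=l^*$, we use Lemma 8(a). Either $l=L$, or else $n_l\le d_{l-1}$ and $g_l=n_l\le\lfloor t_{l-1}/2\rfloor$.

In both cases, the induction hypothesis together with (5) or $E\ge G_L$ bounds the number of regions assigned to $l$ by

$$2^{11N_l}\,2^{12(N-N_l)}k^E\le2^{-l}\,2^{12N}k^E.$$

Summing over $l$ completes the proof. $\square$

### 3.2 A Matching Lower Bound

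We map many regions onto a common set, following the folding strategy of Montúfar et al. (2014) and its maxout version in Montúfar, Ren and Zhang (2022). Gaining a factor of $k$ from two convex functions also parallels the deformed products of polygons of Amenta and Ziegler (1999). To reach the exact exponent, we must sometimes place the two functions in different layers.

A *readout* is an affine map $\pi$ from the last layer to $\mathbb R^b$. A *witness* is an input at which all maximizers are unique, the readout vanishes, and its derivative with respect to the input has rank $b$. After a small change of parameters, there is a nearby witness with the same pattern.

For an integer $e\ge0$, a network has *type $(e,b)$* if some readout to $\mathbb R^b$ has $k^e$ witnesses with distinct patterns. Dropping coordinates gives type $(e,b')$ for every $b'\le b$.

A *wire* is a unit with features $y,y-1,\dots,y-k+1$, so that it outputs the affine function $y$. A network has *type $(e+\frac12,b)$* if it has type $(e,b)$ and, in addition:

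- its last layer has more than $b$ units;
- one readout coordinate, called *open*, is the output of a wire that no other coordinate uses.

Our building blocks are the convex functions

$$\varphi(y)=\max_{1\le r\le k}\big(2ry-r^2\big),\qquad\psi(y)=\max_{1\le r\le k}\big((2r+1)y-(r+\tfrac12)^2\big).$$

At $y=r+\frac14$, for $r=1,\dots,k$, both have the unique maximizer $r$, and $\psi-\varphi$ vanishes with slope 1.

**Lemma 9.** *If the integers $e,b$ lie in $[0,\min\{a,n\}]$ and $2e\le a+n-b$, then some layer with $a$ inputs and $n$ units has type $(e,b)$.*

*Proof.* Each of the following blocks has $k$ witnesses, with $y=r+\frac14$ and, where $z$ is present, $z=\varphi(y)$.

| Inputs | Units | Readout |
|---|---|---|
| $y$ | $\varphi(y)$ | none |
| $y,z$ | $\varphi(y)-z$ | the unit |
| $y$ | $\varphi(y),\ \psi(y)$ | their difference |
| $y,z$ | $\varphi(y)-z,\ \psi(y)-z$ | both units |

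Start with $e$ independent copies of the first block. Each copy can absorb one spare input and one spare unit, and each of these adds a readout coordinate. Pair any remaining inputs and units into wires, which add one coordinate each. Make unused units constant wires. The number of coordinates is $a+n-2e$ if $a,n\le2e$, and $\min\{a,n\}$ otherwise. Both are at least $b$. $\square$

**Lemma 10.** *Let $e,e'$ be integers, and let $H$ be a layer of type $(e',b)$ with $a$ inputs.*

*(a) Appending $H$ to a network of type $(e,a)$ can give type $(e+e',b)$.*

*(b) Suppose that the network has type $(e+\frac12,a)$, and that $H$ passes the open coordinate through a wire to a readout coordinate, using neither that input nor that wire elsewhere. Then the same widths allow type $(e+e'+1,b)$. The readout and the other units of the new layer are as in (a).*

*Proof.* (a) Let the network have $l$ layers and readout $\pi$. Feed $H$ with $\lambda\pi(h^l)$. For large $\lambda$, each witness of the network has a neighborhood with constant pattern whose image contains all witnesses of $H$. Each pair of witnesses thus yields a witness of the composition.

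(b) After (a), two consecutive wires carry an affine function $y$ of $h^{l-1}$, up to scale, to a readout coordinate. Replace the first wire by $\varphi(\mu y)$. Temporarily let the second unit read $y$ directly, so that it can compute $\psi(\mu y)-\varphi(\mu y)$. For large $\mu$, each witness splits into $k$ witnesses, at which $\mu y=r+\frac14$ and the other readout coordinates vanish.

It remains to remove the direct connection. The new layer reads $h^l$ only through $\pi$. Since $a<n_l$, the linear part of $\pi$ has a unit vector $v$ in its kernel. Add $\nu v_iy$ to every feature of unit $i$ in layer $l$. The maximizers do not change, and the output becomes $\tilde h=h^l+\nu yv$, with $\pi(\tilde h)=\pi(h^l)$. In place of $y$, the second unit can now read

$$\frac{v\cdot\tilde h}{\nu}=y+\frac{v\cdot h^l}{\nu}.$$

This amounts to a perturbation of size $O(1/\nu)$ of the network with the direct connection. For large $\nu$, all witnesses persist. $\square$

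Say that given widths *attain* $(G,t,d)$, where $G$ is an integer, if for every $0\le b\le d$ some network with these widths has type

$$\big(G-\tfrac12\max\{0,b-t\},\ b\big).$$

**Lemma 11.** *Suppose that $n_0,\dots,n_{l-1}$ attain $(G,t,d)$. Let $n=n_l$, and define $m,g$ as for (3). Let $0\le b\le m$, and let $e$ be a multiple of $\frac12$ with*

$$0\le e\le g,\qquad2e\le t+n-b.$$

*If $e$ is not an integer, assume also that $2e=t+n-b$ and $b<n$. Then the widths $n_0,\dots,n_l$ allow type $(G+e,b)$.*

*Proof.* Let $a=\max\{t,b,2\lceil e\rceil-t\}$ and $\delta=(a-t)/2$. Since $2\lceil e\rceil-t\le2g-t\le m$, we have $a\le d$. So the first $l-1$ layers allow type $(G-\delta,a)$.

We first check that

$$\lceil e\rceil+\lceil\delta\rceil\le\min\{a,n\}. \tag{8}$$

The left side is at most $\lfloor(a+t)/2\rfloor+\lceil(a-t)/2\rceil=a$. Moreover, either $a\le m\le n$, or $a=t$ and the left side equals $\lceil e\rceil\le g\le n$.

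Let $c\in\{0,1,2\}$ count the non-integers among $e$ and $\delta$. We claim that $b\ge c$. If $\delta$ is not an integer, parity forces $a=b$, and the claim follows from (8). If only $e$ is not an integer, then $t+n-b=2e<2g\le t+n$, so $b\ge1$.

Reserve $c$ inputs, units and readout coordinates of the new layer for $c$ separate wires. We have

$$2(\lfloor e\rfloor+\lfloor\delta\rfloor)=2e+a-t-c\le(a-c)+(n-c)-(b-c).$$

Together with (8), this lets us apply Lemma 9 to the rest of the layer, which then has type $(\lfloor e\rfloor+\lfloor\delta\rfloor,\,b-c)$.

If $\delta$ is an integer, append the layer by Lemma 10(a). Otherwise, connect one reserved wire to the open coordinate and use Lemma 10(b). Both give type $(G+\lfloor e\rfloor,b)$. If $e$ is not an integer, one reserved wire remains and $b<n$, so the type is $(G+e,b)$. $\square$

*Proof of the lower bound in Theorem 1.* With no layers, coordinate projections attain $(0,n_0,n_0)$. Suppose that $(G,t,d)$ is attained before layer $l$. We show that both branches of (3) can be followed.

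For each $b\le d'$, apply Lemma 11 with

$$e=\min\Big\{g,\frac{t+n_l-b}2\Big\}=g-\tfrac12\max\{0,b-t'\}.$$

This attains $(G+g,t',d')$. If $n_l\le d$, we may instead take $b=n_l$ and $e=\min\{n_l,\lfloor t/2\rfloor\}$, which attains $(G+e,n_l,n_l)$.

Follow the maximizing branches and take $b=0$ at the end. The resulting network has $k^E$ inputs with distinct patterns. $\square$

## 4 A Lower Bound for Rectifier Networks

We now consider layers $h^l=\max\{0,W^lh^{l-1}+b^l\}$. A pattern lists the sets $S^l$ of units with positive output, so there are at most $2^N$ regions. A single layer has at most $\sum_{j\le n_0}\binom Nj$ regions. This is an exponentially small fraction of $2^N$ once $N\ge(2+\varepsilon)n_0$, which is the threshold of Cover (1965). Layers of decreasing width go further.

**Theorem 12.** *For every $\varepsilon>0$ there are $L$ and $c>0$ with the following property. For all sufficiently large $n_0$ and all $N\le(3-\varepsilon)n_0$, some rectifier network with $n_0$ inputs, $N$ units and at most $L$ layers has at least $(1-\mathrm e^{-cn_0})2^N$ regions.*

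Let $V_{q,M}$ be the $q\times M$ matrix whose $i$-th column is $(-1)^i(1,i,\dots,i^{q-1})^\top$. This is the classical alternating configuration associated with cyclic polytopes (Gale, 1963). Call a set of columns *good* if every vector of $\mathbb R^q$ is a combination of them with all coefficients strictly positive.

**Lemma 13.** *Fix $\beta<1/3$. If $1\le q\le\beta M$, a uniformly random set of columns of $V_{q,M}$ is good with probability $1-\mathrm e^{-\Omega(M)}$.*

*Proof.* Extend the random set to all positive integers. Let $i_0=0$, and let $i_j$ be the first member after $i_{j-1}$ of the opposite parity. The gaps $i_j-i_{j-1}$ are independent and equal $2r-1$ with probability $2^{-r}$, so they have mean 3. By a Chernoff bound, $i_{q+1}\le M$ with the stated probability.

The columns $i_1,\dots,i_{q+1}$ span $\mathbb R^q$. The divided difference on these nodes has coefficients of alternating sign and vanishes on polynomials of degree below $q$. Hence these columns have a strictly positive linear dependence, and their cone is $\mathbb R^q$. To represent a vector with all coefficients positive, first subtract from it the sum of all selected columns. $\square$

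*Proof of Theorem 12.* Take $0<\theta<1/2$, and set $n_1=n_0+\lfloor\theta n_0\rfloor$ and $n_{l+1}=\lfloor\theta n_l\rfloor$. Since $(1+\theta)/(1-\theta)\to3$ as $\theta\to1/2$, we can fix $\theta$ and $L$ so that there are at least $(3-\varepsilon)n_0$ units for large $n_0$.

All biases are zero. Let $V=V_{n_1-n_0,\,n_1}$, and let the columns of $W^1$ be a basis of $\ker V$. For $l\ge2$, write $V_{n_l,\,n_{l-1}+n_l}=[A_l\ B_l]$ with $B_l$ square, and set $W^l=B_l^{-1}A_l$.

Choose a pattern uniformly at random. By Lemma 13 with $\beta=\theta/(1+\theta)$, the following sets are all good with probability $1-\mathrm e^{-\Omega(n_0)}$:

- the columns of $V$ outside $S^1$;
- for each $l\ge2$, the columns of $A_l$ in $S^{l-1}$ together with the columns of $B_l$ outside $S^l$.

We show that every such pattern occurs. Start with any $h^L\ge0$ whose support is $S^L$. Given $h^l$ with $l\ge2$, solve

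$$A_lh^{l-1}+B_lz=B_lh^l$$

with $h^{l-1},z\ge0$ whose supports are exactly $S^{l-1}$ and the complement of $S^l$. Then $W^lh^{l-1}=h^l-z$, and the positive part of this vector is $h^l$. For the first layer, solve $Vz=Vh^1$ in the same way. Then $h^1-z=W^1x$ for some input $x$, which has the chosen pattern.

Finally, delete units from the end of the network until $N$ remain. This does not decrease the fraction of patterns that occur. $\square$

## 5 Discussion

The product bound supposes that each layer can cut every earlier region in the best possible way. For this to happen, the images of the regions must overlap. Convexity limits that overlap, and Theorem 1 gives its exact cost in the exponent. The same exponent governs rectifier layers followed by max-pooling over disjoint groups of $k$ units. Such a group is a maxout unit of rank $k+1$, and large biases make its zero feature irrelevant at our witnesses.

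Two questions remain open. First, the factor $2^{12N}$ makes Theorem 1 informative only for large rank, and we have not determined the leading constant. That constant would decide between architectures with the same exponent. Second, for rectifiers we have not settled the optimal depth, and we do not know whether the constant 3 in Theorem 12 can be increased.

## Appendix A: Consequences of Theorem 1

*Proof of Corollary 2.* If $n>n_0$, only the first branch of (3) is allowed, and $d=n_0$ throughout. The first layer contributes $n_0$ and leaves $t=n-n_0$. Every later layer contributes $n/2$ and leaves $t$ unchanged. Thus $E=n_0+(L-1)n/2$, as claimed.

If $n\le n_0$, take the second branch in layers $1,\dots,L-1$ and the first branch in layer $L$. This gives

$$E\ge Ln/2+\min\{n,\lfloor n_0/2\rfloor\}.$$

Conversely, (4) gives $E\le Ln/2+\lfloor n_0/2\rfloor$. Bounding the first layer by $k^n$ and the remaining layers by (4) gives $E\le Ln/2+n$. $\square$

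*Proof of Corollary 4.* Let $e$ be the stated minimum. Each step of (3) contributes at most $\min\{n_0,n_l\}$. Together with (4), this gives $E\le e$.

If $e\le n_0$, a single layer attains $e$. Otherwise write $e=qn_0+r$ with $q\ge1$ and $1\le r\le n_0$. We stack layers from Lemma 9 using Lemma 10(a). Begin with $q-1$ layers of width $2n_0$ and type $(n_0,n_0)$, and then add two layers:

- If $2r\ge n_0$, use widths $2r$ and $n_0$, with types $(r,n_0)$ and $(n_0,0)$.
- If $2r<n_0$, use widths $n_0$ and $2r$, with types $(n_0-r,2r)$ and $(2r,0)$.

The exponents sum to $e$. There are $\lceil e/n_0\rceil\le L$ layers and $2e-n_0\le N$ units, and any remaining units can be added as constants.

Finally, $Ln_0\ge\min\{N,\lfloor(N+n_0)/2\rfloor\}$ is equivalent to $N\le(2L-1)n_0+1$. $\square$

## Appendix B: Proof of Proposition 3

Assume general position, and restrict $x$ to a simplex whose interior meets every region. With this restriction, (1) defines a pointed polyhedron of dimension $D=N+n_0$. Each region gives a nonempty face on which its selected inequalities are tight. That face contains a vertex, whose input is compatible with the pattern of the region. Each vertex therefore serves at most $2^{n_0}$ regions.

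One further inequality makes the polyhedron bounded without removing any vertex. The resulting polytope has at most $Nk+n_0+2$ facets. By (2),

$$R_k\le2^{n_0+1}\binom{Nk+n_0+2-\lceil D/2\rceil}{\lfloor D/2\rfloor}.$$

As $N\to\infty$, the ratio of the upper argument to the lower one tends to $2k-1$. The claim follows from $\binom ab\le(\mathrm ea/b)^b$. $\square$
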